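\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\mb}{\mathrm{mb}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}

\title{How Much Community Structure\\ the Metric Backbone Preserves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{metric backbone} of a weighted graph keeps an edge exactly when no cheaper path joins its endpoints. For weighted stochastic block models, Dreveton, Chucri, Grossglauser and Thiran bounded the probability that an edge is kept. Their bounds match only when all communities have the same weighted degree, and they require all edge probabilities to be of the same order. We determine this probability up to a factor $1+o(1)$. Our model allows unequal degrees, any diverging average degree, regularly varying cost distributions, and polynomially rare edges between communities. The answer is given by a gas station problem on the set of communities. For example, in the planted partition model with $q/p=n^{-\beta}$, $0\le\beta<1$, and exponential costs, the backbone favors inter-community edges by the factor $1+\beta$. We also find the optimal error exponent for recovering the communities from the backbone, and attain it in polynomial time. When the weighted degrees are equal, exact recovery from the backbone is impossible, although it is possible from the original graph.
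\end{abstract}

\section{Introduction}

When the weights of a graph are costs, some edges are useless for routing, because a cheaper path joins their endpoints. Deleting these \emph{semi-metric} edges leaves the \emph{metric backbone}. The backbone has the same distances as the original graph, needs no tuning parameter, and is often much sparser, so it is used as a sparsifier~\cite{simas}. One may fear that it blurs communities, since an edge between two communities has fewer cheap detours than an edge inside one.

Dreveton, Chucri, Grossglauser and Thiran~\cite{dcgt} examined this question in the weighted stochastic block model (wSBM). There, block $a$ has relative size $\pi_a$, two vertices in blocks $a$ and $b$ are adjacent with probability $p_{ab}=B_{ab}\rho_n$, and the cost of such an edge has cdf $F_{ab}$ with $F_{ab}'(0)=\lambda_{ab}$. All $\pi_a$, $B_{ab}$ and $\lambda_{ab}$ are positive constants. Let $\Lambda=(\lambda_{ab})$, and let $\tau_{\min}$ and $\tau_{\max}$ be the smallest and largest row sums of
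\begin{equation}\label{eq:T}
T=[\Lambda\odot B]\,\diag(\pi).
\end{equation}
For $n\rho_n\gg\log n$, their main theorem states that the probability $p^{\mb}_{ab}$ of an edge in the backbone satisfies
\begin{equation}\label{eq:old}
(1+o(1))\frac{\lambda_{ab}}{\tau_{\max}}\le\frac{n\rho_n}{\log n}\,\frac{p^{\mb}_{ab}}{p_{ab}}\le(1+o(1))\frac{\lambda_{ab}}{\tau_{\min}}.
\end{equation}
Their second theorem states that spectral clustering on the backbone misclassifies a fraction $O(1/\log n)$ of the vertices, provided that $\tau_{\min}=\tau_{\max}$ and $T$ is invertible.

This leaves three questions. The ratio $\tau_{\max}/\tau_{\min}$ can be arbitrarily large, so is the thinning uniform when degrees differ? What happens for loosely connected communities, which motivate the question but are excluded by the scaling $p_{ab}=B_{ab}\rho_n$? And how much information about the communities is lost?

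Our main result, Theorem~\ref{thm:main}, answers the first two questions. Up to a vanishing fraction of its edges, the backbone consists of the edges whose cost is below an explicit threshold $\theta_{ab}$ that depends on the blocks of the endpoints. In the setting of~\cite{dcgt} all thresholds coincide, and the middle term of~\eqref{eq:old} converges to $\lambda_{ab}/\tau$, where $\tau$ is the Perron eigenvalue of $T$. When inter-community edges are polynomially rare, the thresholds differ. They are then given by the cheapest way to drive between two blocks with a fuel tank of bounded capacity. In this regime the backbone does favor bridges, by a constant factor that we compute.

Theorem~\ref{thm:recovery} answers the third question. The optimal misclassification rate from the backbone is $n^{-D+o(1)}$, where $D$ is a Chernoff--Hellinger divergence between rows of $T/\tau$, and the threshold for exact recovery is $D=1$. Neither equal degrees nor invertibility is needed.

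Section~\ref{sec:results} presents the model and the results, Section~\ref{sec:previous} relates them to the literature, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\paragraph{Notations}
We write $\odot$ for the entry-wise product, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $1_n$ for the all-one vector, and $\triangle$ for the symmetric difference. For $\alpha>0$ we set $\alpha!=\int_0^\infty x^\alpha e^{-x}dx$. The letter $K$ denotes a large constant, independent of $n$, that may change from line to line. An event holds whp if its probability tends to $1$.

\section{The Metric Backbone of Multiscale Block Models}\label{sec:results}

\subsection{Definitions and Main Notations}

The vertex set $V=[n]$ is split into a fixed number $k$ of blocks $\Gamma_1,\dots,\Gamma_k$, and $z_u$ is the block of $u$. Independently for each pair $uv$, an edge is present with probability $p_{uv}$ and receives a cost $c(u,v)$ with cdf $F_{uv}$. We set $c(u,v)=\infty$ for non-edges and call the resulting graph $G$. The parameters $p_{uv}$ and $F_{uv}$ need not be constant on blocks, so degree corrections are allowed.

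Let $C(u,v)$ be the least total cost of a path from $u$ to $v$, and let $C^-(u,v)$ be the same quantity when the pair $uv$ may not be used. The backbone $G^{\mb}=(V,E^{\mb})$ consists of the edges with $c(u,v)\le C^-(u,v)$, together with their costs. We write $p^{\mb}_{uv}=\pr(uv\in E^{\mb})$.

\begin{assumption}[Cost distributions]\label{ass:cost}
All $F_{uv}$ belong to a fixed finite family $\mathcal F$ of continuous cdfs on $(0,\infty)$. Each $F\in\mathcal F$ is positive on $(0,\infty)$ and regularly varying at $0$ with some index $\alpha(F)>0$, that is, $F(tx)/F(x)\to t^{\alpha(F)}$ as $x\to0$, for every $t>0$.
\end{assumption}

\begin{assumption}[Asymptotic scaling]\label{ass:scale}
There are a constant $K_0$, a sequence $s_n\to0$ and a fixed symmetric matrix $\beta\in[0,\infty]^{k\times k}$ such that the rates $r_{uv}=np_{uv}F_{uv}(s_n)$ satisfy the following.
\begin{enumerate}
\item[(i)] $|\Gamma_a|\ge n/K_0$, $r_{uv}\le K_0$ and $\sum_{w\ne u}r_{uw}\ge n/K_0$ for all $a,u,v$.
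\item[(ii)] $-\log r_{uv}/\log n\to\beta_{ab}$, uniformly over distinct $u\in\Gamma_a$ and $v\in\Gamma_b$.
\item[(iii)] No $\beta_{ab}$ equals $1$, and the graph on $[k]$ with edge set $\{ab:\beta_{ab}<1\}$ is connected.
\end{enumerate}
\end{assumption}

Thus $s_n$ is the order of the cheapest cost at a vertex, and there are $n^{1-\beta_{ab}+o(1)}$ edges of that order between blocks $a$ and $b$ in expectation. The model of~\cite{dcgt}, given its labels, is the case $\alpha\equiv1$, $\beta\equiv0$ and $s_n=1/(n\rho_n)\ll 1/\log n$, with parameters constant on blocks.

A \emph{class} is a connected component of the graph on $[k]$ with edge set $\{ab:\beta_{ab}=0\}$. Let $V_a$ be the union of the blocks in the class of $a$. The \emph{growth rate} $\kappa_a$ is defined by
\begin{equation}\label{eq:kappa}
\|L_a(\kappa_a)\|=1,\qquad\text{where}\quad L_a(\kappa)=\big(\1\{u\ne v\}\,\E e^{-\kappa c(u,v)}\big)_{u,v\in V_a}.
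\end{equation}
For large $n$ it exists, is unique, and has order $1/s_n$ (Appendix~\ref{app:prelim}).

\begin{definition}\label{def:trip}
A \emph{trip} from $a$ to $b$ is a sequence of blocks $a=a_0,\dots,a_m=b$, with $m\ge0$, together with levels $0\le x_i\le y_i\le1$ such that
\[
x_0=0,\qquad x_i=y_{i-1}-\beta_{a_{i-1}a_i}\quad(1\le i\le m),\qquad y_m=1.
\]
Its \emph{price} is $\sum_{i=0}^m(y_i-x_i)/\kappa_{a_i}$. Let $\Delta_{ab}$ be the infimum of the prices of trips from $a$ to $b$, and let
\[
\theta_{ab}=\Delta_{ab}\log n .
\]
\end{definition}

In words, a car has a tank of capacity $1$. Fuel costs $1/\kappa_a$ per unit at block $a$, and driving from $a$ to $b$ burns $\beta_{ab}$ units. The car starts empty and must finish full. Reversing a trip and replacing each level $x$ by $1-x$ shows that $\Delta_{ab}=\Delta_{ba}$. Every trip buys at least one unit, and trips exist by~(iii), so $\theta_{ab}=\Theta(s_n\log n)$.

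\subsection{Cost of Shortest Paths}

\begin{proposition}\label{prop:distance}
Under Assumptions~\ref{ass:cost} and~\ref{ass:scale}, both $C(u,v)/\theta_{ab}$ and $C^-(u,v)/\theta_{ab}$ converge to $1$ in probability, uniformly over distinct $u\in\Gamma_a$ and $v\in\Gamma_b$.
\end{proposition}

The fuel level $x$ stands for a set of $n^x$ vertices reached from $u$. Inside the class of $a$, such a set grows exponentially at rate $\kappa_a$, but not beyond size $n$. It has about $n^{x-\beta_{ab}}$ cheap neighbors in block $b$, and none if $x<\beta_{ab}$. A prescribed vertex $v$ is hit when the level in its class reaches $1$. We prove the upper bound by an exploration that follows a given trip. A first moment bound on whole paths would miss the constraints $0\le x\le1$. For the lower bound we therefore apply the first moment method to all subpaths, and show that the resulting inequalities define a trip. The proof is in Appendix~\ref{app:distance}.

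\begin{remark}
Connectivity in (iii) cannot be dropped. Take two cliques of size $n/2$, join them with edge probability $n^{-3/2}$, and use $\mathrm{Exp}(1)$ costs. The distance across is dominated by the cheapest of the roughly $\sqrt n/4$ connecting edges, so it does not concentrate.
\end{remark}

\subsection{Edge Probabilities of the Metric Backbone}\label{sec:backbone}

Let $E^\theta=\{uv:c(u,v)\le\theta_{z_uz_v}\}$. Unlike $E^{\mb}$, this set contains each pair independently.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:cost} and~\ref{ass:scale}, uniformly over distinct $u\in\Gamma_a$ and $v\in\Gamma_b$,
\[
p^{\mb}_{uv}=(1+o(1))\,p_{uv}F_{uv}(\theta_{ab})
\qquad\text{and}\qquad
\pr\big(uv\in E^{\mb}\triangle E^\theta\big)=o(1)\,p^{\mb}_{uv}.
\]
In particular, if $\beta_{ab}<1$, then whp the edges of $E^{\mb}$ and of $E^\theta$ between $\Gamma_a$ and $\Gamma_b$ agree up to a fraction $o(1)$.
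\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. To compare it with~\eqref{eq:old}, write $(z,G)\sim\mathrm{wSBM}(n,\pi,p,F)$ when the labels are iid with a fixed law $\pi$ of full support and, given the labels, $p_{uv}=p_{z_uz_v}$ and $F_{uv}=F_{z_uz_v}$. Let $p^{\mb}_{ab}=\pr(uv\in E^{\mb}\mid z_u=a,z_v=b)$.

\begin{corollary}\label{cor:perron}
Let $(z,G)\sim\mathrm{wSBM}(n,\pi,p,F)$ with $p_{ab}=B_{ab}\rho_n$, where $B\neq0$ is fixed, nonnegative and irreducible, and $n\rho_n\to\infty$. Suppose that the $F_{ab}$ are fixed and continuous, with $F_{ab}(x)\sim\lambda_{ab}x^\alpha$ as $x\to0$ for some $\alpha,\lambda_{ab}>0$. Let $\tau$ be the Perron eigenvalue of the matrix $T$ in~\eqref{eq:T}. Then
\[
p^{\mb}_{ab}=(1+o(1))\,p_{ab}F_{ab}(\theta),\qquad \theta=\frac{\log n}{(\alpha!\,\tau n\rho_n)^{1/\alpha}}.
\]
If moreover $n\rho_n\gg\log^\alpha n$, then
\[
p^{\mb}_{ab}=(1+o(1))\,\frac{\lambda_{ab}B_{ab}}{\alpha!\,\tau}\,\frac{\log^\alpha n}{n}.
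\]
\end{corollary}

For $\alpha=1$, this replaces both sides of~\eqref{eq:old} by $\lambda_{ab}/\tau$. So when all $\lambda_{ab}$ are equal, the thinning is asymptotically uniform for every $B$ and $\pi$.

\begin{example}[Unequal degrees]\label{ex:unequal}
Let $\pi=(0.1,0.9)$, $B_{11}=B_{22}=1$, $B_{12}=100$, $\alpha=1$, $\lambda_{ab}=1$ and $n\rho_n\gg\log n$. The bounds in~\eqref{eq:old} are $1/90.1$ and $1/10.9$. The limit is $1/\tau$ with $\tau=0.5+\sqrt{900.16}\approx30.5$.
\end{example}

In the next two examples the blocks have equal sizes, and all costs have the same cdf $F(x)\sim\lambda x$.

\begin{example}[Well-separated communities]\label{ex:planted}
Let the edge probability be $p\gg\log n/n$ inside blocks and $q\le p$ between blocks, with $q/p=n^{-\beta+o(1)}$ and $0\le\beta<1$. All growth rates are asymptotic to $\kappa=\lambda n(p+(k-1)q)/k$. A cheapest trip buys $1$ unit if $a=b$ and $1+\beta$ units otherwise. Hence
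\[
p^{\mb}=(1+o(1))\frac{kp}{p+(k-1)q}\,\frac{\log n}{n}
\qquad\text{and}\qquad
\frac{q^{\mb}}{p^{\mb}}=(1+\beta+o(1))\,\frac qp .
\]
In this range the ratio $q/p$ is preserved if and only if $q/p=n^{-o(1)}$, and it is inflated by a factor less than $2$ otherwise.
\end{example}

\begin{example}[A dense and a sparse community]
Let $k=2$, $p_{11}=p\gg\log n/n$, $p_{22}=\phi p$ and $p_{12}=n^{-\beta}p$, with $\phi,\beta\in(0,1)$. Then $\kappa_1\sim\lambda np/2$ and $\kappa_2\sim\phi\kappa_1$. A trip that leaves block $2$ must first hold $\beta$ units, and a trip that ends there must buy $\beta$ units after its last arrival. All other fuel can be bought at block $1$. Therefore
\[
\Delta_{11}=\frac1{\kappa_1},\qquad\Delta_{12}=\frac1{\kappa_1}+\frac\beta{\kappa_2},\qquad\Delta_{22}=\min\Big\{\frac1{\kappa_2},\ \frac1{\kappa_1}+\frac{2\beta}{\kappa_2}\Big\}.
\]
The density ratio of the two communities changes from $\phi$ in $G$ to $\min\{1,\phi+2\beta\}$ in $G^{\mb}$. A vanishing fraction of inter-community edges thus determines how the sparse community is thinned.
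\end{example}

\subsection{Optimal Recovery from the Metric Backbone}\label{sec:recovery}

We now work under the assumptions of~\cite{dcgt}, namely those of Corollary~\ref{cor:perron} with $\alpha=1$, all $B_{ab}>0$, and $n\rho_n\gg\log n$. We take $k\ge2$. Let $\loss(z,\hat z)$ be the fraction of misclassified vertices, minimized over permutations of the labels. With $Q=T/\tau$, define
\[
D_{ab}(t)=\sum_{j=1}^k\Big(tQ_{aj}+(1-t)Q_{bj}-Q_{aj}^tQ_{bj}^{1-t}\Big),
\qquad D=\min_{a\ne b}\ \max_{0\le t\le1}D_{ab}(t).
\]
Note that $D>0$ if and only if the rows of $T$ are distinct.

\begin{algo}\label{algo}
The input is the weighted graph $G^{\mb}$ and the number $k$.
\begin{enumerate}
\item Let $\hat\theta$ be a median of the $\binom n2$ distances in $G^{\mb}$. Let $\hat A$ be the $0/1$ adjacency matrix of the backbone edges of cost at most $\hat\theta$.
\item Let $\hat P$ be a best rank-$k$ approximation of $\hat A$. Obtain labels $\hat z$, with blocks $\hat\Gamma_a$, from a constant-factor approximation of $k$-means on the rows of $\hat P$.
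\item Set $\hat Q_{aj}=(|\hat\Gamma_a|\log n)^{-1}\sum_{u\in\hat\Gamma_a,v\in\hat\Gamma_j}\hat A_{uv}$.
\item Repeat $\lceil\log_2n\rceil+1$ times: compute $\hat d_{uj}=\sum_{v:\hat z_v=j}\hat A_{uv}$, and then replace every $\hat z_u$ by a label $a$ maximizing $\sum_j(\hat d_{uj}\log\hat Q_{aj}-\hat Q_{aj}\log n)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:recovery}
In the setting above, fix $\eps>0$.
\begin{enumerate}
\item[(a)] If $D>0$, the output of Algorithm~\ref{algo} satisfies $\loss(z,\hat z)\le n^{-D+\eps}$ whp. In particular, if $D>1$, then $\loss(z,\hat z)=0$ whp.
\item[(b)] Suppose that each $F_{ab}$ has a density near $0$ that tends to $\lambda_{ab}$ at $0$. If $D<1$, every estimator computed from the weighted graph $G^{\mb}$ and the model parameters satisfies $\loss(z,\hat z)\ge n^{-D-\eps}$ whp.
\end{enumerate}
\end{theorem}

The density condition in (b) prevents the fine digits of a cost from revealing the labels.

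\begin{corollary}\label{cor:exact}
Suppose that the density condition holds, that $\tau_{\min}=\tau_{\max}$, and that the rows of $T$ are distinct. Then exact recovery is possible whp from $G$, but every estimator based on $G^{\mb}$ fails whp.
\end{corollary}

Both results are proved in Appendix~\ref{app:recovery}. In the planted partition model with $B_{aa}=p_0$, $B_{ab}=q_0$ for $a\ne b$, uniform $\pi$ and equal $\lambda_{ab}$, we get
\[
D=\frac{(\sqrt{p_0}-\sqrt{q_0})^2}{p_0+(k-1)q_0}<1,
\]
however dense $G$ is. With unequal degrees, exact recovery can survive: in Example~\ref{ex:unequal}, $D\ge D_{12}(1/2)=81/(2\tau)>1.3$.

\section{Comparison with Previous Work}\label{sec:previous}

\subsection{The Metric Backbone of Random Graphs}

The backbone is also known as the essential subgraph~\cite{mcgeoch}. That shortest paths in a randomly weighted complete graph use only $O(n\log n)$ edges goes back to~\cite{fg,hz}. Van Mieghem and Wang~\cite{vmw} related the probability that an edge is kept to the law of the distance, and our proof of Theorem~\ref{thm:main} starts from an identity of the same kind.

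The closest work is~\cite{dcgt}, and we know of no later improvement of~\eqref{eq:old}. Theorem~\ref{thm:main} closes the gap in~\eqref{eq:old}. It also removes the conditions that the degrees exceed $\log n$, that $0<F_{ab}'(0)<\infty$, that the parameters be constant on blocks, and that all edge probabilities have the same order. Our proofs do not use the results of~\cite{dcgt}.

\subsection{First-Passage Percolation}

Limit laws for distances are known on the complete graph~\cite{janson,bh} and on Erd\H{o}s--R\'enyi graphs~\cite{bhh,dss}; see~\cite{dk} for recent work on fluctuations for symmetric kernels. Kolossv\'ary and Komj\'athy~\cite{kk} treat irreducible inhomogeneous random graphs with $\mathrm{Exp}(1)$ costs, assuming that the expected degree does not depend on the type. For a block model this means $\tau_{\min}=\tau_{\max}$. Where they apply, such limit laws are finer than Proposition~\ref{prop:distance}.

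Equation~\eqref{eq:kappa} is the usual definition of a Malthusian parameter. In particular, $\tau$ is the constant that a branching process approximation predicts, and it is mentioned in~\cite[Section~3.2]{dcgt} in connection with~\cite{kk}. The main new feature of Proposition~\ref{prop:distance} is the formula for several classes.

Exploring from both endpoints is standard in this literature. Tracking the exponents of population sizes under polynomially small transition rates is familiar from evolutionary models~\cite{dm,cmt}. The optimization in Definition~\ref{def:trip} is a version of the gas station problem of Khuller, Malekian and Mestre~\cite{kmm}. Communities joined by so few edges that the crossing time stays random were studied by Sivakoff~\cite{sivakoff} for the contact process.

\subsection{Community Recovery}

The Chernoff--Hellinger divergence was introduced by Abbe and Sandon~\cite{as}, and optimal error rates for block models with independent edges appear in~\cite{zz,yp}. We borrow two tools from this literature, in particular from Yun and Prouti\`ere~\cite{yp}: spectral initialization followed by likelihood updates, and a change of measure for the lower bound. Those results do not apply to the backbone, whose edges all depend on one another. For Theorem~\ref{thm:recovery}(a), we show that \emph{every} vertex loses only boundedly many cheap edges. For Theorem~\ref{thm:recovery}(b), we reconstruct the backbone from conditionally independent observations.

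\section{Conclusion}\label{sec:conclusion}

To first order, the metric backbone of a block model is a threshold graph whose thresholds solve a gas station problem. When the edge probabilities have the same order and the costs have a common law, it thins all edges uniformly. At polynomial separation it distorts the densities by explicit constant factors. Even uniform thinning loses information, and with equal degrees it rules out exact recovery. We have not treated the case $\beta_{ab}=1$, blocks of sublinear size, or exact recovery at the critical value $D=1$.

\appendix

\section{Proof of Proposition~\ref{prop:distance}}\label{app:distance}

Since $C\le C^-$, it suffices to bound $C$ from below and $C^-$ from above. All estimates are uniform in $u$ and $v$.

\subsection{Preliminaries}\label{app:prelim}

Potter's bounds~\cite[Theorem~1.5.6]{bgt} state that if $F$ is regularly varying at $0$ with index $\alpha$ and $\delta>0$, then $\frac12(y/x)^{\alpha-\delta}\le F(y)/F(x)\le2(y/x)^{\alpha+\delta}$ for all small enough $0<x\le y$. The family $\mathcal F$ is finite, and its members are monotone and bounded. Hence there are $0<\alpha_-\le\alpha_+$ such that, for all $F\in\mathcal F$,
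\begin{equation}\label{eq:potter}
\frac{F(y)}{F(x)}\le K\Big(\frac yx\Big)^{\alpha_+}\quad(0<x\le y),\qquad
\frac{F(y)}{F(x)}\ge\frac1K\Big(\frac yx\Big)^{\alpha_-}\quad(0<x\le y\le1).
\end{equation}

\emph{In the rest of Appendix~\ref{app:distance}, costs are measured in units of $s_n$.} With $\alpha=\alpha(F_{uv})$, we then have $\pr(c(u,v)\le x)=(1+o(1))x^\alpha r_{uv}/n$ for fixed $x$. By~\eqref{eq:potter} and dominated convergence,
\begin{equation}\label{eq:laplace}
\E e^{-\kappa c(u,v)}=\int_0^\infty\kappa e^{-\kappa x}\,\pr(c(u,v)\le x)\,dx=(1+o(1))\frac{r_{uv}}n\,\alpha!\,\kappa^{-\alpha},
\end{equation}
uniformly for $\kappa$ in compact subsets of $(0,\infty)$.

Pairs in different classes have $r_{uv}=o(1)$, so $\sum_{v\in V_a\setminus\{u\}}r_{uv}\ge n/(2K_0)$ for $u\in V_a$. Thus all row sums of $L_a(\kappa)$ exceed $2$ for a small constant $\kappa$, and are below $1/2$ for a large one. As $\|L_a(\kappa)\|$ is continuous and strictly decreasing, $\kappa_a$ is well defined and lies between two positive constants.

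It suffices to argue along subsequences on which all $\kappa_a$ converge. The quantity $\Delta_{ab}$ is monotone and homogeneous in the prices, hence continuous, so we may replace the $\kappa_a$ by their limits. By~\eqref{eq:laplace}, for every $\eps\in(0,1)$ there is $\delta>0$ such that, for large $n$,
\begin{equation}\label{eq:gap}
\|L_a((1+\eps)\kappa_a)\|\le1-\delta,\qquad\|L_a((1-\eps)\kappa_a)\|\ge1+2\delta .
\end{equation}
The matrix $L=L_a((1+\eps)\kappa_a)$ has entries $O(1/n)$ and rows of Euclidean norm $O(n^{-1/2})$. So the entries of $L^j$ are at most $K(1-\delta)^{j-2}/n$ for $j\ge2$, and
\begin{equation}\label{eq:resolvent}
\big((I-L)^{-1}\big)_{ww'}\le\1\{w=w'\}+K/n .
\end{equation}

\subsection{Lower bound}

Fix a small $\eps>0$. Only upper bounds on the rates are used here, so we replace $\beta_{ab}$ by $\min\{\beta_{ab},2\}$; this does not change the trips. We consider only self-avoiding paths with at least one edge, all of whose edges cost at most $\log^2n$.

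A \emph{bridge} is an edge between different classes. The \emph{pattern} of a path $\gamma$ is the sequence of block pairs of its bridges, and $\beta(\gamma)$ is the sum of the corresponding entries of $\beta$. The \emph{fuel} $f(\gamma)$ is the sum of $(1+\eps)\kappa_{z_w}c(w,w')/\log n$ over the edges $ww'$ of $\gamma$ that are not bridges.

\paragraph{(i) First moment.}
Let $R$ be the block-diagonal matrix with one block $(I-L_a((1+\eps)\kappa_a))^{-1}$ for each class. Fix a pattern with exponents $\beta_1,\dots,\beta_m$. By~\eqref{eq:potter}, a candidate for the $i$-th bridge costs at most $\log^2n$ with probability at most $n^{-1-\beta_i+o(1)}$. Let $J_i=n^{-1-\beta_i+o(1)}1_n1_n^T$. Summing over the paths with this pattern from $w$ to $w'\ne w$, independence gives
\[
\E\sum_\gamma n^{-f(\gamma)}\le(RJ_1R\cdots J_mR)_{ww'}\le n^{-1-\sum_i\beta_i+o(1)}.
\]
The last step uses~\eqref{eq:resolvent}: directly if $m=0$, and through the bounded row sums of $R$ if $m\ge1$. Summing over an endpoint multiplies this bound by $n$. By Markov's inequality, for any constant $m_0$, whp every path with at most $m_0$ bridges satisfies
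\begin{equation}\label{eq:subpath}
f(\gamma)+\eps\ge\beta(\gamma)-1+\1\{\gamma\text{ starts at }u\}+\1\{\gamma\text{ ends at }v\}.
\end{equation}
Bridges have positive exponents. We may thus choose $m_0$, independent of $\eps$, so that any $m_0$ of these exponents add up to more than $2\kappa_{\max}\Delta_{ab}+1$.

\paragraph{(ii) From a path to a trip.}
Assume~\eqref{eq:subpath}, and let $\gamma$ be a path from $u$ to $v$ of cost $c(\gamma)\le\Delta_{ab}\log n$. Its fuel is at most $2\kappa_{\max}\Delta_{ab}$. It has $m<m_0$ bridges, since otherwise its initial part, up to the $m_0$-th bridge, would violate~\eqref{eq:subpath}.

Let $\beta_1,\dots,\beta_m$ be the exponents of the bridges, and let $f_0,\dots,f_m$ be the fuels of the pieces into which they cut $\gamma$. Applied to a single bridge, \eqref{eq:subpath} gives $\beta_i\le1+\eps$. For small $\eps$, Assumption~\ref{ass:scale}(iii) then gives $\beta_i<1$. Set $\beta_0=\beta_{m+1}=1$. We claim that
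\begin{equation}\label{eq:interval}
1-\sum_{l=i}^j\beta_l+\sum_{l=i}^{j-1}(f_l+\eps)\ge0\qquad(0\le i\le j\le m+1).
\end{equation}
For $i=j$ this says $\beta_i\le1$. For $i<j$ it follows from~\eqref{eq:subpath}, applied to the subpath made of the pieces $i,\dots,j-1$ and the bridges with index in $[i,j]$.

Define $x_0=0$, $y_j=\min\{1,x_j+f_j+\eps\}$ and $x_{j+1}=y_j-\beta_{j+1}$. By induction, $x_j$ is the minimum over $i\le j$ of the left side of~\eqref{eq:interval}. So $x_j\ge0$ for all $j\le m+1$, and $x_{m+1}\ge0$ forces $y_m=1$. After we insert moves inside classes, which burn no fuel, these levels form a trip from $a$ to $b$. Bounding its price gives
\[
\Delta_{ab}\le(1+\eps)\frac{c(\gamma)}{\log n}+\frac{m_0\eps}{\kappa_{\min}} .
\]
As $\eps$ is arbitrary, $C(u,v)\ge(1-o(1))\theta_{ab}$ whp. \qed

\subsection{Upper bound}

The upper bound follows from the next lemma. Its control of the number of edges is needed for Theorem~\ref{thm:main}.

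\begin{lemma}\label{lem:path}
For every $\eps>0$ there is a constant $M$ such that the following holds for large $n$ and all distinct $u\in\Gamma_a$, $v\in\Gamma_b$. With probability at least $1-\eps$, some path from $u$ to $v$ avoids the pair $uv$, has cost at most $(\Delta_{ab}+\eps)\log n$, and consists of at most $M\log n$ edges, each of cost at most $M$.
\end{lemma}

The reduction to convergent $\kappa_a$ is valid here too. If the lemma failed, it would fail with $M=j$ at some $n_j\to\infty$, and we could pass to a subsequence of $(n_j)$.

We build the path by an exploration in which each vertex is \emph{free} or \emph{closed}. We reveal only pairs of free vertices, and afterwards we close one endpoint of each revealed pair. Hence, given the past, the pairs of free vertices are independent and have their original laws. The number of closed vertices will always be $O(n^{1-\sigma}\log n)$ for a constant $\sigma>0$.

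Given positive constants $\kappa,h,M$, set $\bar c=c+h$ on the edges with $c\le M$ and $\bar c=\infty$ elsewhere. Let $\bar L_{ww'}=\1\{w\neq w'\}\,\E e^{-\kappa\bar c(w,w')}$; these entries are $O(1/n)$. We call $\psi\in[0,1]^n$ \emph{$\zeta$-expanding} if
\[
(\bar L\psi)_w\ge\psi_w+\zeta\qquad\text{whenever }\psi_w>0 .
\]

\begin{lemma}[Growth]\label{lem:growth}
Let $\psi$ be $\zeta$-expanding for a constant $\zeta>0$, and let $\eta=\zeta/(2+\zeta)$. Let $S$ be a set of free vertices in the support of $\psi$, with $\psi(S):=\sum_{w\in S}\psi_w\ge2$, and let $N$ be an integer with $|S|\le N\le n^{1-\sigma}$. For large $n$, with conditional probability at least $1-e^{-\eta\psi(S)/2}$, we can find $N$ free vertices in the support of $\psi$, each joined to $S$ by a path of $\bar c$-cost at most
\[
\kappa^{-1}\log(2N/\psi(S))+M+h .
\]
Doing so closes $O(N\log n)$ vertices.
\end{lemma}

\begin{proof}
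Declare the vertices of $S$ \emph{active}, with time $t_w=0$, and let $\Phi=\sum_{w\text{ active}}e^{-\kappa t_w}\psi_w$. Repeat the following step while fewer than $N$ vertices are active and $\Phi>\psi(S)/2$. Select an active vertex $w$ of least time, and reveal its pairs with all free inactive $w'$ in the support of $\psi$. Activate each such $w'$ with $\bar c(w,w')<\infty$, giving it the time $t_w+\bar c(w,w')$. Then deactivate and close $w$.

When $w$ is selected we have $\psi(S)/2<\Phi\le Ne^{-\kappa t_w}$, so $t_w\le t_*:=\kappa^{-1}\log(2N/\psi(S))$. The selected times are nondecreasing, and $\bar c\ge h$. Hence all selected vertices with time in $[jh,(j+1)h)$ are active when the first of them is selected, and there are fewer than $N$ of them. In total, at most $N(t_*/h+1)=O(N\log n)$ vertices are closed.

At each step only $o(n)$ vertices are therefore closed or active. The step changes $\Phi$ by $-e^{-\kappa t_w}\psi_w+\sum_{w'}Y_{w'}$, where the variables $Y_{w'}=e^{-\kappa(t_w+\bar c(w,w'))}\psi_{w'}\in[0,1]$ are conditionally independent and
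\[
\sum_{w'}\E Y_{w'}\ge e^{-\kappa t_w}(\psi_w+\zeta/2)\ge\frac{e^{-\kappa t_w}\psi_w}{1-\eta}.
\]
For $Y\in[0,1]$ we have $\E e^{-\eta Y}\le e^{-\eta(1-\eta)\E Y}$. Thus $e^{-\eta\Phi}$ is a supermartingale, and the procedure stops with $\Phi\le\psi(S)/2$ with probability at most $e^{-\eta\psi(S)/2}$. Otherwise it stops with at least $N$ active vertices. They are free, and their times are at most $t_*+M+h$.
\end{proof}

The Perron vector of $\bar L$ may have very small entries, so it need not be expanding. The next lemma provides a substitute.

\begin{lemma}\label{lem:vector}
Let $\kappa=(1-\sigma)\kappa_a$ with $\sigma\in(0,1)$. There are constants $h,M,\zeta,\zeta'>0$ and, for large $n$, a $\zeta$-expanding vector supported in $V_a$ that has at least $\zeta'n$ entries of size at least $\zeta'$.
\end{lemma}

\begin{proof}
By~\eqref{eq:potter} and~\eqref{eq:laplace}, taking $h$ small and $M$ large makes each entry of $\bar L$ on $V_a$ as close as we wish, in ratio, to that of $L_a(\kappa)$. By~\eqref{eq:gap}, we may thus assume that the restriction of $\bar L$ to $V_a$ has norm at least $1+\delta$. Let its entries be at most $K_1/n$, and set $\zeta=\delta/(4K_1^2)$. Let $\psi$ maximize
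\[
H(\psi)=\psi^T\bar L\psi-\|\psi\|_2^2-2\zeta\|\psi\|_1
\]
over the vectors in $[0,1]^n$ supported in $V_a$. If $\psi_w>0$, then $\partial H/\partial\psi_w\ge0$. This says that $\psi$ is $\zeta$-expanding.

Let $\varphi\ge0$ be a Perron vector of the restriction, with largest entry $1$. The eigenvalue equation at that entry gives $\|\varphi\|_1\ge n/K_1$, so $\|\varphi\|_2^2\ge n/K_1^2$. Therefore
\[
K_1\|\psi\|_1\ge H(\psi)\ge H(\varphi)\ge\delta n/K_1^2-2\zeta n=2\zeta n .
\]
The claim follows with $\zeta'=\zeta/K_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
\textbf{(i) An interior trip.}
Fix a trip of price at most $\Delta_{ab}+\eps/2$. Its exponents $\beta_i=\beta_{a_{i-1}a_i}$ are less than $1$, by Assumption~\ref{ass:scale}(iii). Let $g=(1-\max_i\beta_i)/3$, with $g=1/3$ if $m=0$. Consider the auxiliary levels $x_0'=g$, $y_i'=1-g$, and $x_i'=1-g-\beta_i$ for $i\ge1$. For $\sigma\in(0,g)$, mix the two families of levels with weights $1-\sigma/g$ and $\sigma/g$. The new levels, still called $x_i\le y_i$, lie in $[\sigma,1-\sigma]$ and satisfy
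\[
x_0=\sigma,\qquad x_i=y_{i-1}-\beta_i,\qquad y_m=1-\sigma .
\]
The price changes by $O(\sigma)$.

\textbf{(ii) Jumps.}
Let $S\subseteq\Gamma_j$ be a free set of size $n^{x+o(1)}\le n^{1-\sigma}$, with $x>\beta_{jj'}$, and let $Y\subseteq\Gamma_{j'}$ have size $\Theta(n)$. Reveal the pairs between $S$ and the free vertices of $Y\setminus S$, and close $S$. Each of those vertices has, independently, an edge of cost at most $1$ to $S$ with probability at least $n^{x-1-\beta_{jj'}-o(1)}$. So whp we reach $n^{x-\beta_{jj'}-o(1)}$ free vertices of $Y$. We always discard surplus vertices.

By Assumption~\ref{ass:scale}(i), each block $j$ has some $j'$, possibly $j$ itself, with $\beta_{jj'}=0$. Also, any set has a fraction $1/k$ of its vertices in one block. Hence a bounded number of jumps moves a free set of size $n^{x+o(1)}$, with $x\in[\sigma,1-\sigma]$, into any prescribed subset of linear size of its class. This keeps the exponent $x$ and costs $O(1)$.

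\textbf{(iii) Starting.}
Choose $M_0$ so that every vertex has in expectation at least $4$ edges of cost at most $M_0$ into its own class. With the parameters $h=1$, $M_0$ and $\kappa_0=\log2/(M_0+1)$, the indicator of the vertices of any class is $1$-expanding. Note that $\kappa_0$ does not depend on $\sigma$.

Choose an integer $\ell\ge2$ with $e^{-\ell/6}\le\eps/8$. The number of edges of cost at most $M_1$ from a given free vertex to the free vertices of its class is a sum of independent indicators, whose mean is large when $M_1$ is large. So for some constant $M_1$ there are at least $\ell$ such edges with probability at least $1-\eps/8$.

Start from $v$ in this way, treating $u$ as closed. By Lemma~\ref{lem:growth}, we reach a free set $S_v\subseteq V_b$ of size $\lfloor n^{2\sigma}\rfloor$ at cost at most $2\sigma\kappa_0^{-1}\log n+O(1)$. Now treat $S_v$ as closed, and release $u$, none of whose pairs has been revealed. From $u$ we likewise reach $\lfloor n^\sigma\rfloor$ free vertices of $V_a$, at cost at most $\sigma\kappa_0^{-1}\log n+O(1)$. The two starts fail with total probability at most $\eps/2$.

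\textbf{(iv) Following the trip.}
Suppose that we have reached $n^{x_i+o(1)}$ free vertices of $V_{a_i}$ from $u$. Let $\psi$ be the vector of Lemma~\ref{lem:vector} for $a_i$. Move the set into $\{w:\psi_w\ge\zeta'\}$ by (ii), and apply Lemma~\ref{lem:growth} with $N=\lfloor n^{y_i}\rfloor$. This succeeds whp, at an additional cost of at most
\[
\frac{y_i-x_i+o(1)}{(1-\sigma)\kappa_{a_i}}\log n .
\]
If $i<m$, move the new set into $\Gamma_{a_i}$ and jump to $\Gamma_{a_{i+1}}$. This gives $n^{x_{i+1}+o(1)}$ free vertices, and we continue.

At the end we hold $n^{1-\sigma+o(1)}$ free vertices of $V_b$. Let $\Gamma_j$ contain a fraction $1/k$ of $S_v$, and move our set into a block $j'$ with $\beta_{jj'}=0$. No pair between this set and $S_v$ has been revealed. The expected number of edges of cost at most $1$ among these pairs is at least $n^{\sigma-o(1)}$, so whp there is one.

We have joined $u$ to $v$ without using the pair $uv$, at cost at most $(\Delta_{ab}+\eps/2+O(\sigma)+o(1))\log n$. This is at most $(\Delta_{ab}+\eps)\log n$ for small $\sigma$. All edges used have bounded cost. There are $O(\log n)$ of them, because each edge of a growth phase adds at least $h$ to the $\bar c$-cost.
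\end{proof}

\section{Proofs for Sections~\ref{sec:backbone} and~\ref{sec:recovery}}

We return to the original unit of cost. Three auxiliary lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $F=F_{uv}$, with $F(\infty)=1$, and $C^-=C^-(u,v)$. Since $c(u,v)$ is independent of $C^-$,
\[
p^{\mb}_{uv}=p_{uv}\,\E F(C^-),\qquad\pr(uv\in E^{\mb}\triangle E^\theta)=p_{uv}\,\E|F(C^-)-F(\theta_{ab})| .
\]
For any positive sequences with $x_n'/x_n\to1$, we have $F(x_n')/F(x_n)\to1$. Indeed, along a subsequence $x_n$ tends to $0$, to a positive number, or to $\infty$, and we use regular variation, continuity, or $F(\infty)=1$, respectively. So Proposition~\ref{prop:distance} gives $F(C^-)/F(\theta_{ab})\to1$ in probability. By Lemma~\ref{lem:tail} this ratio is bounded in $L^2$, so it converges in $L^1$. This proves both estimates.

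If $\beta_{ab}<1$, the number of edges of $E^\theta$ between $\Gamma_a$ and $\Gamma_b$ is a sum of independent indicators with diverging mean. The last claim follows from the inequalities of Chebyshev and Markov.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perron}]
Call $z$ \emph{typical} if $\big||\Gamma_a|-\pi_an\big|\le n^{2/3}$ for all $a$. Even given $z_u$ and $z_v$, this fails with probability $O(e^{-n^{1/3}})$. That is negligible compared with $F_{ab}(\theta)\ge1/(Kn)$.

Along any sequence of typical labelings, Assumption~\ref{ass:scale} holds with $s_n=(n\rho_n)^{-1/\alpha}$, with $\beta_{ab}=0$ if $B_{ab}>0$ and $\beta_{ab}=\infty$ otherwise. Our results therefore hold uniformly over typical labelings. There is a single class, so $\Delta_{ab}=1/\kappa_1$. By~\eqref{eq:laplace}, for $\kappa$ of order $1/s_n$,
\[
\|L_1(\kappa)\|=(1+o(1))\,\alpha!\,\tau n\rho_n\kappa^{-\alpha}.
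\]
Hence $\theta_{ab}=(1+o(1))\theta$, and Theorem~\ref{thm:main} gives the first formula. If $n\rho_n\gg\log^\alpha n$, then $\theta\to0$, and the second formula follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:recovery}}\label{app:recovery}

Here $\theta=\log n/(\tau n\rho_n)\to0$. For every fixed $x>0$, and for all $y>0$,
\begin{equation}\label{eq:linear}
\pi_jn\,p_{aj}F_{aj}(x\theta)=(1+o(1))\,xQ_{aj}\log n,\qquad
K^{-1}\min\{y,1\}\le F_{aj}(y)\le K\min\{y,1\}.
\end{equation}
We will use the bound $\pr(X\ge x)\le(e\,\E X/x)^x$ for a sum $X$ of independent indicators.

\begin{proof}[Proof of Theorem~\ref{thm:recovery}(a)]
Condition on a typical $z$. Let $G^\theta$ be the graph of the edges of cost at most $\theta$, and let $A$ be its $0/1$ adjacency matrix. Its edges are independent, and whp its degrees are $O(\log n)$.

\textbf{(i) Whp, every row of $\hat A-A$ has $o(\log n)$ nonzero entries.}
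The backbone has the same distances as $G$, so Proposition~\ref{prop:distance} and Markov's inequality give $\hat\theta/\theta\to1$ in probability. Fix $\sigma>0$. Whp, a pair on which $\hat A$ and $A$ differ is either a semi-metric edge of cost at most $(1-\sigma)\theta$, or an edge with cost in $((1-\sigma)\theta,(1+\sigma)\theta]$. By Lemma~\ref{lem:few}, each vertex has $O(1)$ edges of the first kind. A given vertex has at least $\delta\log n$ edges of the second kind with probability at most $(K\sigma/\delta)^{\delta\log n}$. For any $\delta>0$, this is at most $n^{-2}$ when $\sigma$ is small enough.

\textbf{(ii) Initialization.}
Let $P_{uv}=p_{z_uz_v}F_{z_uz_v}(\theta)$, including on the diagonal. This matrix has rank at most $k$. By~\cite[Theorem~5.2]{lr}, the adjacency matrix of a graph with independent edges of probability $O(\log n/n)$ is whp within $O(\sqrt{\log n})$ of its mean in operator norm. With (i), we get $\|\hat A-P\|=o(\log n)$, and so
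\[
\|\hat P-P\|_F^2\le2k\|\hat P-P\|^2\le8k\|\hat A-P\|^2=o(\log^2n).
\]
Let $\tilde P$ be obtained from $\hat P$ by replacing each row by its $k$-means center. Since $P$ has at most $k$ distinct rows, $\|\tilde P-\hat P\|_F\le K\|P-\hat P\|_F$. Hence $\|\tilde P-P\|_F^2=o(\log^2n)$.

As $D>0$, rows of $P$ from different blocks are at distance at least $\log n/(K\sqrt n)$. All but $o(n)$ rows of $\tilde P$ are within a third of this distance of the corresponding row of $P$. Each block contains such rows, and different blocks require different centers. As there are only $k$ centers, each block uses exactly one of them on these rows. So, after relabeling, Step~2 makes $o(n)$ errors. Together with (i), the degree bound, and the concentration of the edge counts between blocks of $G^\theta$, this gives $\hat Q=Q+o(1)$ whp.

\textbf{(iii) Weak vertices.}
Let $d_{uj}$ be the number of neighbors of $u$ in $\Gamma_j$ in $G^\theta$, and let $Z_u(a)=\sum_j(d_{uj}\log Q_{aj}-Q_{aj}\log n)$. Fix $0<\delta<\min\{D,\eps\}/3$. Call $u\in\Gamma_a$ \emph{weak} if $Z_u(a)-Z_u(b)\le\delta\log n$ for some $b\ne a$. For $t\in[0,1]$, the bound $\E x^{d_{uj}}\le e^{(x-1)\E d_{uj}}$ and~\eqref{eq:linear} give
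\[
\pr\big(Z_u(a)-Z_u(b)\le\delta\log n\big)\le n^\delta\,\E e^{-(1-t)(Z_u(a)-Z_u(b))}\le n^{\delta-D_{ab}(t)+o(1)} .
\]
So whp the number $N_0$ of weak vertices is at most $n^{1-D+2\delta}=o(n)$.

\textbf{(iv) Contraction.}
Let $S$ be the set of misclassified vertices before a round of Step~4. By (i) and (ii), the scores computed for $u$ differ from the $Z_u(a)$ by at most $o(\log n)$ plus $K$ times the number of neighbors of $u$ in $S$ in $G^\theta$. Hence, for some constant $\delta'>0$, every vertex misclassified after the round is weak or lies in the set $S'$ of vertices with at least $\delta'\log n$ such neighbors.

A given set of $m$ vertices spans at least $\delta'm\log n/8$ edges of $G^\theta$ with probability at most $(Km/(\delta'n))^{\delta'm\log n/8}$. This is at most $n^{-2m}$ for $m\le\eta n$, if the constant $\eta$ is small. So whp no nonempty set of size at most $\eta n$ is that dense.

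It follows that $|S'|\le|S|/2$ whenever $|S|\le\eta n/2$. Otherwise $S$ is nonempty, and together with $\lceil|S|/2\rceil$ vertices of $S'$ it forms a set of size at most $2|S|$ spanning at least $\delta'|S|\log n/4$ edges. Each round thus replaces $|S|$ by at most $N_0+|S|/2$, which remains $o(n)$. After the last round $|S|\le2N_0+1/2$, hence $|S|\le2N_0\le n^{1-D+\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}(b)]
Fix $\sigma\in(0,\min\{\eps,1\})$ with $(1+\sigma)D<1$, and let $\theta_+=(1+\sigma)\theta$. Let $U$ consist of the first $\lfloor n/\log^3n\rfloor$ vertices, let $W=V\setminus U$, and let $\mathcal W=(z_W,G[W])$. The graph $G[W]$ is a wSBM on $(1-o(1))n$ vertices. We write $C_W$ for its distances.

\textbf{(i) Reduction to independent observations.}
Apply~\eqref{eq:tail} with $s_n=1/(n\rho_n)$ and $t=K\theta$ for a large $K$. By~\eqref{eq:linear} and a union bound, whp all distances in $G$ and in $G[W]$ are at most $\theta^*=O(\theta\log n)$. In particular, all backbone edges cost at most $\theta^*$. Let $q^*=\max_{i,j}p_{ij}F_{ij}(\theta^*)=O(\log^2n/n)$.

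Generate the pairs inside $U$ from iid uniform variables $\xi_{uv}$ on $[0,1]$, independent of the labels and of all other pairs, so that $c(u,v)\le x$ if and only if $\xi_{uv}\le p_{z_uz_v}F_{z_uz_v}(x)$. \emph{Mark} such a pair if $\xi_{uv}\le q^*$. Let $U'$ be the set of vertices of $U$ in no marked pair. Since $|U|q^*\to0$, whp $|U'|\ge|U|/2$.

For $u\in U$, let $O_u$ be the set of edges from $u$ to $W$, with their costs, that cost at most $\theta_+$ or belong to the backbone of $G[W\cup\{u\}]$. Reveal the data
\[
\mathcal D=\big(\mathcal W,\ \xi,\ (O_u)_{u\in U},\ (z_u)_{u\in U\setminus U'}\big).
\]
They determine the weighted graph $G'\subseteq G$ formed by $G[W]$, the sets $O_u$, and the edges on marked pairs. An edge of $G^{\mb}$ is in the backbone of every subgraph containing it, so whp $G^{\mb}\subseteq G'$. In that case $G'$ has the same distances as $G$, and its backbone is $G^{\mb}$. It is therefore enough to treat estimators that are functions of $\mathcal D$.

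Given $(\mathcal W,\xi)$, the pairs $(z_u,O_u)$, $u\in U$, are iid. Let $\mu_i$ be the law of $O_u$ given $\mathcal W$ and $z_u=i$. Let $a\ne b$ attain the minimum in the definition of $D$. We show in (ii) and (iii) that, whp over $\mathcal W$,
\begin{equation}\label{eq:overlap}
\int\min\{d\mu_a,d\mu_b\}\ge n^{-(1+\sigma)D-o(1)} .
\end{equation}
We may assume that $z_W$ is typical.

\textbf{(ii) Edges of cost at most $\theta_+$.}
The function $D_{ab}$ is concave and vanishes at $0$ and $1$, so it has a maximizer $t\in(0,1)$. Put
\[
\nu_j=Q_{aj}^tQ_{bj}^{1-t},\qquad I_i=\sum_j\Big(Q_{ij}-\nu_j+\nu_j\log\frac{\nu_j}{Q_{ij}}\Big).
\]
Then $I_a-I_b=D_{ab}'(t)=0$ and $tI_a+(1-t)I_b=D$. So $I_a=I_b=D$.

Let $O_u^0\subseteq O_u$ consist of the edges of cost at most $\theta_+$, and let $\mu_i^0$ be its law given $\mathcal W$ and $z_u=i$. Define a law $\mu_*$ by including each $w\in W\cap\Gamma_j$ independently with probability $(1+\sigma)\nu_j\log n/(\pi_jn)$, with a uniform cost in $[0,\theta_+]$. Under $\mu_*$, whp there are $(1+\sigma+o(1))\nu_j\log n$ included vertices in $\Gamma_j$.

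By the density condition, each of them contributes a factor $(1+o(1))Q_{ij}/\nu_j$ to $d\mu_i^0/d\mu_*$. By~\eqref{eq:linear}, the other vertices of $W\cap\Gamma_j$ together contribute $n^{-(1+\sigma)(Q_{ij}-\nu_j)+o(1)}$. Thus, with $\mu_*$-probability $1-o(1)$,
\begin{equation}\label{eq:ratio}
\frac{d\mu_i^0}{d\mu_*}=n^{-(1+\sigma)D+o(1)}\qquad\text{for }i\in\{a,b\}.
\end{equation}

\textbf{(iii) Edges of cost above $\theta_+$.}
Condition on $\mathcal W$, $z_u$ and $O_u^0$, and suppose that the cheapest edge $uv$ of $O_u^0$ costs at most $\sigma\theta/2$. An edge $uw$ can lie in $O_u\setminus O_u^0$ only if
\[
\theta_+<c(u,w)\le\sigma\theta/2+C_W(v,w).
\]
These events are conditionally independent over $w$. By~\eqref{eq:linear}, their probabilities are at most
\[
\chi_{vw}=K\rho_n\min\{C_W(v,w),1\}\,\1\{C_W(v,w)>(1+\sigma/2)\theta\}.
\]
By Lemma~\ref{lem:tail} and~\eqref{eq:linear}, $\min\{C_W(v,w),1\}/\theta$ is bounded in $L^2$ for fixed $v,w$. Proposition~\ref{prop:distance} and the Cauchy--Schwarz inequality then give $\E\chi_{vw}=o(\rho_n\theta)=o(\log n/n)$. So whp over $\mathcal W$, all but $o(n)$ vertices $v$ satisfy $\sum_w\chi_{vw}=o(\log n)$. Also, whp all $\chi_{vw}$ are at most $K\rho_n\theta^*\le1/2$.

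Under $\mu_*$, the cheapest edge costs at most $\sigma\theta/2$ whp, and its endpoint $v$ is uniform in $W\cap\Gamma_{z_v}$ given $z_v$. Hence, for a set of values of $O_u^0$ of $\mu_*$-probability $1-o(1)$, and for either label,
\[
\pr(O_u=O_u^0\mid\mathcal W,z_u,O_u^0)\ge\exp\Big(-2\sum_w\chi_{vw}\Big)=n^{-o(1)} .
\]
With~\eqref{eq:ratio}, both $\mu_a$ and $\mu_b$ dominate $n^{-(1+\sigma)D-o(1)}\mu_*$ on a set of $\mu_*$-probability $1-o(1)$. This proves~\eqref{eq:overlap}.

\textbf{(iv) Conclusion.}
Let $e_u=1-\max_i\pr(z_u=i\mid\mathcal W,O_u)$. Given $(\mathcal W,\xi)$, these variables are iid in $[0,1]$, with mean at least $\pi_{\min}\int\min\{d\mu_a,d\mu_b\}$. By~\eqref{eq:overlap} and Chebyshev's inequality, whp
\[
\sum_{u\in U'}e_u\ge n^{1-(1+\sigma)D-o(1)}\longrightarrow\infty .
\]
Given $\mathcal D$, the labels in $U'$ are independent, and any guess of $z_u$ is wrong with probability at least $e_u$. Apply Chebyshev's inequality again, once for each of the $k!$ relabelings of $\hat z$. Whp, each of them makes at least $\frac12\sum_{u\in U'}e_u\ge n^{1-D-\eps}$ errors.
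\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
If $\tau_{\min}=\tau_{\max}$, the rows of $Q$ sum to $1$. Then $D_{ab}(t)=1-\sum_jQ_{aj}^tQ_{bj}^{1-t}\le1-k\min_{i,j}Q_{ij}$, so $D<1$ and Theorem~\ref{thm:recovery}(b) applies. Given $G$, choose a constant $x>1/D$, and run Steps 2--4 of Algorithm~\ref{algo} on the edges of $G$ of cost at most $x\theta$. Steps (ii)--(iv) of the proof of Theorem~\ref{thm:recovery}(a) apply with $xQ$ in place of $Q$. The exponent becomes $xD>1$, so the recovery is exact whp.
\end{proof}

\subsection{Additional Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:tail}
Under Assumptions~\ref{ass:cost} and~\ref{ass:scale}, there is a constant $M$ such that the following holds for large $n$ and all distinct $u\in\Gamma_a$, $v\in\Gamma_b$. If $t>0$ and the integer $j\ge0$ satisfy $F(t)\ge jF(Ms_n)$ for all $F\in\mathcal F$, then
\begin{equation}\label{eq:tail}
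\pr\big(C^-(u,v)>Mt\log n\big)\le2^{-j}.
\end{equation}
Moreover, $F_{uv}(C^-(u,v))/F_{uv}(\theta_{ab})$ is bounded in $L^2$, uniformly in $n$, $u$ and $v$.
\end{lemma}

\begin{proof}
Take $M$ from Lemma~\ref{lem:path} with $\eps=1/2$, and let $t_0=Ms_n$. Let $G_t$ be the unweighted graph of the edges of cost at most $t$, other than $uv$. With probability at least $1/2$, the graph $G_{t_0}$ joins $u$ to $v$ by at most $M\log n$ edges. Each edge probability of $G_t$ is at least $j$ times that of $G_{t_0}$. So $G_t$ stochastically contains the union of $j$ independent copies of $G_{t_0}$, which proves~\eqref{eq:tail}.

Let $Y=\min\{C^-(u,v)/(Mt_0\log n),\,1/t_0\}$. For $1\le y<1/t_0$, apply~\eqref{eq:tail} with $t=yt_0$, using the lower bound in~\eqref{eq:potter}. We get $\pr(Y>y)\le2^{1-y^{\alpha_-}/K}$. This also holds trivially for $y\ge1/t_0$, so all moments of $Y$ are bounded.

It remains to check that the ratio in the statement is at most $K(1+Y)^{\alpha_+}$. If $Y<1/t_0$, then $C^-(u,v)\le KY\theta_{ab}$, and the upper bound in~\eqref{eq:potter} applies. If $Y=1/t_0$, then since $\theta_{ab}\ge t_0$ the ratio is at most $1/F_{uv}(t_0)\le Kt_0^{-\alpha_+}=KY^{\alpha_+}$.
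\end{proof}

The last two lemmas are in the setting of Section~\ref{sec:recovery}, conditionally on a typical $z$.

\begin{lemma}\label{lem:ball}
For fixed $\sigma\in(0,1)$, whp every vertex has at most $n^{1-\sigma/4}$ vertices within distance $(1-\sigma)\theta$.
\end{lemma}

\begin{proof}
Let $\kappa=(1+\sigma/2)\tau n\rho_n$, $L=L_1(\kappa)$ and $g=2(I-L)^{-1}1_n$. By~\eqref{eq:resolvent}, $2\le g_w\le K_1$ for a constant $K_1$. Also $(Lg)_w=g_w-2$.

Run Dijkstra's algorithm from $u$, with a queue that initially holds $(u,0)$. Each step removes an entry $(w,t)$ with least $t$. If $w$ is not yet settled, then $t=C(u,w)$. In that case we settle $w$, reveal its pairs with the unsettled vertices $w'$, and add $(w',t+c(w,w'))$ to the queue for each edge found. Let
\[
\Psi=\sum_{w\text{ settled}}e^{-\kappa C(u,w)}+\sum_{(w,t)\text{ in the queue}}e^{-\kappa t}g_w .
\]
Removing an entry of a settled vertex decreases $\Psi$. Settling $w$ changes $\Psi$ by $e^{-\kappa t}(1-g_w)+\sum_{w'}Y_{w'}$, where the variables $Y_{w'}=e^{-\kappa(t+c(w,w'))}g_{w'}\in[0,K_1]$ are conditionally independent, and $\sum_{w'}\E Y_{w'}\le e^{-\kappa t}(g_w-2)$.

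With $\eta=K_1^{-2}$, we have $\E e^{\eta Y_{w'}}\le\exp(\eta(1+1/K_1)\E Y_{w'})$. Since $(1+1/K_1)(g_w-2)\le g_w-1$, the process $e^{\eta\Psi}$ is a supermartingale, and it starts below $e$. So with probability $1-O(n^{-2})$ we have $\sum_we^{-\kappa C(u,w)}\le2\eta^{-1}\log n$. Each vertex within distance $(1-\sigma)\theta$ of $u$ contributes at least $n^{-1+\sigma/2}$ to this sum. A union bound over $u$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:few}
For fixed $\sigma\in(0,1)$, let $m=\lceil8/\sigma\rceil$. Whp, every vertex is incident to fewer than $2m$ semi-metric edges of cost at most $(1-\sigma)\theta$.
\end{lemma}

\begin{proof}
Fix $u$ and condition on $G-u$. Let $H_u$ be the graph on $V\setminus\{u\}$ that joins two vertices when their distance in $G-u$ is at most $(1-\sigma)\theta$. Suppose that its degrees are at most $d=n^{1-\sigma/4}$. The set $N_u=\{w:c(u,w)\le\theta\}$ is independent of $G-u$, and contains each vertex independently with probability at most $q=K\log n/n$.

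Let $uw$ be a semi-metric edge of cost at most $(1-\sigma)\theta$. A cheaper path from $u$ to $w$ starts with an edge $uw'$, where $w'\in N_u\setminus\{w\}$ and $w'w\in H_u$. So $w$ is not isolated in $H_u[N_u]$. If there are $2m$ such vertices $w$, then $H_u[N_u]$ contains a forest with $m$ edges and no isolated vertex.

There are boundedly many such forests up to isomorphism. One with $i\le m$ components has $m+i$ vertices and at most $n^id^m$ copies in $H_u$. The expected number of its copies inside $N_u$ is therefore at most
\[
n^id^mq^{m+i}=(nq)^i(dq)^m\le n^{-m\sigma/4+o(1)}\le n^{-2+o(1)} .
\]
Sum this over $u$. Since distances in $G-u$ are at least those in $G$, Lemma~\ref{lem:ball} shows that whp the degree condition on $H_u$ holds for all $u$ at once.
\end{proof}

\end{document}
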